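# How Many Minimally Infeasible Subsystems Must Be Identified?

Claude

*Autonomous unpublished manuscript*

*An infeasible system of linear inequalities can be repaired by solving a set covering problem with one row for each minimally infeasible subsystem. Suppose that the number $n\ge2$ of variables is fixed and that $k$ inequalities have to be dropped. We construct systems for which $\binom{n+k-1}{n}$ rows are needed to obtain the correct optimal value. We also show that $O(k^n\log^2 2k)$ suitably chosen rows always give the same optimal solutions as the complete list, however many inequalities there are. The exponent is therefore $n$, where the bound from hypergraph theory gives $n+1$. Both results extend to additive errors of less than $k/4$.*

Let $S$ be an infeasible system of finitely many inequalities $a_i^Tx\le b_i$ in $n$ real variables, and let $k$ be the least number of them whose removal leaves a feasible system. A subsystem is *minimally infeasible* if it has no solution while each of its proper subsystems has one. We use the customary abbreviation IIS (irreducible infeasible subsystem). For a list $\mathcal L$ of IISs, consider the covering problem

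$$\min \sum_{i\in S}y_i\quad\text{subject to}\quad \sum_{i\in I}y_i\ge1\ \ (I\in\mathcal L),\qquad y\in\{0,1\}^S.$$

We call its optimal value the *value* of $\mathcal L$. The list of all IISs has value $k$. We ask how short a list of value $k$ can be.

Gleeson and Ryan [6] showed that the IISs are the supports of the vertices of a polyhedron, and proposed to obtain the complete list by enumerating those vertices. The structure of this list is studied by Amaldi, Pfetsch and Trotter [2]. Parker and Ryan [9] generate IISs as they are needed, stopping when an optimal cover of the current list leaves a feasible system. Pfetsch [10] develops row generation into a branch-and-cut method. A method with the stopping rule of Parker and Ryan must end with a list of value $k$. Our question thus asks how much of the enumeration such a method could save if its choices were ideal.

The best earlier bound known to us is combinatorial. By Helly's theorem an IIS has at most $n+1$ members, and the set-pair inequality of Bollobás [3] then shows that an inclusion-minimal list of value $k$ has at most

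$$\binom{n+k}{n+1}$$

members. The same order $k^{n+1}$ arises when bases with few violated constraints are counted, as in Matoušek [8].

For systems of *equations* this bound is exact. Given $n+k$ hyperplanes in general position, $k$ must be dropped. Every $n+1$ of them form a minimally infeasible subsystem, and the other $k-1$ meet all the remaining ones, so none can be omitted from the list. No improvement can therefore follow from Helly's theorem or from convexity alone.

We show that for inequalities the correct exponent is $n$. An explicit system requires $\binom{n+k-1}{n}$ IISs, and most of the paper is spent proving that, for fixed $n$, this system is the worst possible up to a factor $O(\log^2 2k)$. The short list that we obtain is also safe for use with covering heuristics: a cover of it that is nearly optimal leaves a system that is nearly feasible.

## 1. Counting the Subsystems That Are Needed

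For a point $x$, let $V(x)$ be the set of inequalities that $x$ violates. Repeated inequalities are counted separately. For a system $S$, let $\tau(S)$ be the least number of inequalities whose removal makes it feasible; equivalently, $\tau(S)=\min_x|V(x)|$. A set *covers* a list if it meets every member of the list. Constants in $O(\cdot)$ depend only on $n$.

**Theorem.** *Fix $n\ge2$, and let $k$ and $\Delta$ be integers with $1\le\Delta\le k$.*

*(a) There is a system of $(n+1)k$ inequalities in $n$ variables, with $\tau=k$, for which every list of value $k$ has at least $\binom{n+k-1}{n}$ members. If $\Delta\le k/4$, every list of value greater than $k-\Delta$ for this system has at least $(2n)^{-n}k^n/\Delta^{n-1}$ members.*

*(b) Every system $S$ in $n$ variables with $\tau(S)=k$ has a list $\mathcal L$ of*

$$O\!\left(\frac{k^n\log^2 2k}{\Delta^{n-1}}\right)$$

*IISs such that every cover $T\subseteq S$ of $\mathcal L$ satisfies*

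$$\tau(S\setminus T)<\max\{\Delta,\ |T|-k\}.\tag{1}$$

*In particular, $\mathcal L$ has value greater than $k-\Delta$. For $\Delta=1$, its covering problem has the same optimal value and the same optimal solutions as that of the complete list.*

We do not know whether the logarithmic factor is necessary. Part (b) asserts that a short list exists; it does not assert that any particular rule for row generation will find one.

**Example.** For $n=2$ and $k=3$, the system of part (a) is

$$\begin{array}{lll}
1:\ x_1\le0,\qquad & 4:\ x_2\le0,\qquad & 7:\ x_1+x_2\ge3,\\
2:\ x_1\le1, & 5:\ x_2\le1, & 8:\ x_1+x_2\ge2,\\
3:\ x_1\le2, & 6:\ x_2\le2, & 9:\ x_1+x_2\ge1.
\end{array}$$

It has ten IISs. Six of them,

$$\{3,4,7\},\ \{1,6,7\},\ \{1,4,9\},\ \{2,5,7\},\ \{2,4,8\},\ \{1,5,8\},$$

belong to every list of value 3. For instance, the pair $\{1,4\}$ meets every IIS except $\{2,5,7\}$. No pair meets all six, so the other four IISs need not be identified.

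The proof of the theorem uses three lemmas. The first is the inequality of Bollobás [3]. The second is a case of the sampling lemma of Clarkson [4] and of Gärtner and Welzl [5], whose short proof we recall.

**Lemma 1.** *Let $A_1,\dots,A_r$ be sets of size at most $a$, and let $B_1,\dots,B_r$ be sets of size at most $b$. If $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $r\le\binom{a+b}{a}$.*

**Lemma 2.** *Let $S$ be a system in $n$ variables with $\tau(S)\ge s\ge1$. Form $R$ by keeping each inequality independently with probability $q\in(0,1]$. Then $R$ is feasible with probability at most $(n+1)(1-q)/(qs)$.*

*Proof.* For a feasible subsystem $G$, let $x(G)$ be its solution of least Euclidean norm. Call $v\in S$ *active* if $R\setminus\{v\}$ is feasible and $x(R\setminus\{v\})$ violates $v$. This event is independent of whether $v\in R$. Let $\alpha$ be the expected number of active inequalities.

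At most $n+1$ members of $R$ are active. Indeed, if $R$ is infeasible, an active member belongs to every IIS of $R$. If $R$ is feasible, the optimality conditions and Carathéodory's theorem give a set $G\subseteq R$ with $|G|\le n$ and $x(G)=x(R)$, and no member of $R\setminus G$ is active. Hence $q\alpha\le n+1$.

If $R$ is feasible, then $x(R)$ violates at least $s$ inequalities, and these are active and outside $R$. Hence $s\Pr(R\text{ feasible})\le(1-q)\alpha$. ∎

The third lemma is the main step. It combines two familiar devices: branching over a maximal family of disjoint sets, and passing to the boundary hyperplane of a violated inequality, as in Seidel [11]. Branching $n+1$ times would give the exponent $n+1$. The saving comes from replacing the last branching by a harmonic sum.

**Lemma 3.** *Let $R$ be a system of at most $m$ inequalities in $n$ variables, and let $V$ refer to $R$. Let $\kappa\ge1$ and $\Lambda\ge4$ be integers. There are nonnegative weights on the IISs of $R$, with total $O\big(\kappa^n(\Lambda+\log(m+1))\big)$, that have the following property. Suppose that $T\subseteq R$ satisfies*

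*(A) $|T|\le\kappa$;*

*(B) $R\setminus T$ is infeasible;*

*(C) $|V(z)\setminus V(z')|\le 2\,|(V(z)\cup V(z'))\setminus T|+\Lambda$ for all points $z,z'$.*

*Then the IISs disjoint from $T$ have total weight at least 1.*

*Proof.* All weights start at zero. To *charge* an amount to a subsystem $G$ means to add that amount to the weight of one IIS contained in $G$, or to do nothing if $G$ is feasible.

*The construction.* Put $\kappa_j=(n+2)^j\kappa$. We build a tree, without reference to $T$. A node of depth $j$ is a pair $(P,F)$, where $P$ is a set of $j$ inequalities and $F$ is an affine subspace of dimension $n-j$ on which they hold with equality. The root is $(\emptyset,\mathbb R^n)$.

At a node of depth $j<n$, successively choose pairwise disjoint subsystems of $R$, each having at most $n+1$ members and no solution in $F$. Stop when $\kappa_j+1$ have been chosen or when no further choice is possible.

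If $\kappa_j+1$ have been chosen, call the node *terminal* and charge 1 to $P\cup G$ for each chosen $G$.

Otherwise let $C$ be the union of the chosen subsystems. Then $|C|\le(n+1)\kappa_j$, and by Helly's theorem $R\setminus C$ has a solution in $F$. For each $p\in C$ that is violated throughout $F$, charge 1 to $P\cup\{p\}$. For each $p\in C$ whose left side is not constant on $F$, create the child $(P\cup\{p\},F\cap H_p)$, where $H_p$ is the boundary hyperplane of $p$.

At a node of depth $n$, the subspace $F$ is a point $z$, and the subspace of the parent is a line $L$ through $z$. Consider each $v\in V(z)$ whose left side is not constant on $L$. Let $z_v$ be the point of $L\cap H_v$, and put

$$\beta_v=|V(z)\setminus V(z_v)|\ge1.$$

Charge $g(\beta_v)$ to $P\cup\{v\}$, where

$$g(\beta)=\begin{cases}1,&\beta\le2\Lambda,\\ 8/\beta,&\beta>2\Lambda.\end{cases}$$

Since $\Lambda\ge4$, the function $g$ is nonincreasing.

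*The total weight.* There are $O(\kappa^j)$ nodes of depth $j$. Each node of depth less than $n$ charges $O(\kappa)$, so together these nodes charge $O(\kappa^n)$.

Now fix a node of depth $n$, a positive integer $t$, and one side of $z$ on $L$. Consider those $v$ for which $\beta_v\le t$ and $z_v$ lies on that side. If there are any, let $u$ be one for which $z_u$ is farthest from $z$. All of them are violated at $z$ and satisfied at $z_u$, so there are at most $\beta_u\le t$ of them. Counting both sides, at most $2t$ inequalities have $\beta_v\le t$. The node therefore charges at most

$$2\sum_{t=1}^m g(t)=O(\Lambda+\log(m+1)).$$

This proves the bound on the total.

*The weight disjoint from $T$.* Let $T$ satisfy (A), (B) and (C). Let $(P,F)$ be a node of depth $j$ with $P\cap T=\emptyset$. Call a set $E\subseteq R\setminus(T\cup P)$ *admissible* at this node if

1. $|R\setminus E|\le\kappa_j$;
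2. $E$ has no solution in $F$;
3. $P\cup G$ is infeasible for every $G\subseteq E$ that has no solution in $F$;
4. when $j>0$, the system $E$ has a solution in the subspace of the parent.

Write $\sigma=|R\setminus(E\cup T\cup P)|$. We claim that if $E$ is admissible, then the charges made at this node and its descendants put weight at least $1/(\sigma+1)$ on IISs disjoint from $T$. By (A) and (B), the set $R\setminus T$ is admissible at the root, with $\sigma=0$, so the claim implies the lemma. We prove it by downward induction on $j$, using

$$\frac r{\sigma+r}\ge\frac1{\sigma+1}\qquad(r\ge1).\tag{2}$$

Let $j=n$, and put $r=|E\cap V(z)|$. By condition 2, $r\ge1$. By condition 4, $E$ has a solution $y\in L$. For each $v\in E\cap V(z)$, the point $z_v$ therefore exists and lies on the segment from $y$ to $z$. A member of $E$ that is satisfied at $z$ is satisfied on this whole segment. Thus exactly $r$ members of $E$ lie in $V(z)\cup V(z_v)$. All members of $P$ but the last one added hold with equality on $L$. It follows that

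$$|(V(z)\cup V(z_v))\setminus T|\le r+\sigma+1\le2(\sigma+r).$$

By (C), $\beta_v\le4(\sigma+r)+\Lambda$. Hence either $\beta_v\le2\Lambda$ or $\beta_v\le8(\sigma+r)$, and in both cases $g(\beta_v)\ge1/(\sigma+r)$. The subsystem $P\cup\{v\}$ is disjoint from $T$, and it is infeasible by condition 3. Summing over the $r$ choices of $v$ and applying (2) proves the claim at depth $n$.

Let $j<n$. If the node is terminal, condition 1 shows that one of its $\kappa_j+1$ disjoint subsystems $G$ lies in $E$. Then $P\cup G$ is infeasible, is disjoint from $T$, and has been charged 1.

If the node is not terminal, $E\setminus C$ has a solution in $F$. Choose an inclusion-minimal set $D\subseteq E\cap C$ such that $E'=E\setminus D$ has a solution $y\in F$, and put $r=|D|$. By condition 2, $r\ge1$. For each $p\in D$, minimality shows that $E'\cup\{p\}$ has no solution in $F$; in particular, $y$ violates $p$. If some $p\in D$ is violated throughout $F$, then $P\cup\{p\}$ is infeasible, is disjoint from $T$, and has been charged 1. We may therefore assume that every $p\in D$ gives a child.

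We check that $E'$ is admissible at each of these $r$ children. Condition 1 holds because $|R\setminus E'|\le\kappa_j+(n+1)\kappa_j=\kappa_{j+1}$. Condition 2 holds because $E'\cup\{p\}$ has no solution in $F$, and condition 4 is witnessed by $y$. For condition 3, let $G\subseteq E'$ have no solution in $F\cap H_p$. If $G\cup\{p\}$ had a solution $x\in F$, the segment from $y$ to $x$ would meet $H_p$ in a solution of $G$. So $G\cup\{p\}$ is a subset of $E$ with no solution in $F$, and $P\cup\{p\}\cup G$ is infeasible by condition 3 for $E$.

At each of these children, $\sigma$ is replaced by $\sigma+r-1$. By induction each contributes at least $1/(\sigma+r)$, and (2) completes the proof. ∎

When $|T|\le\tau(R)$, condition (C) is automatic, since

$$|(V(z)\cup V(z'))\setminus T|\ge|V(z)\setminus V(z')|+|V(z')|-|T|.\tag{3}$$

The factor 2 and the term $\Lambda$ are there so that the condition survives random sampling.

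*Proof of Theorem.* (a) Put $\ell_i(x)=x_i$ for $1\le i\le n$ and $\ell_0(x)=k-x_1-\dots-x_n$. The vector $(\ell_0(x),\dots,\ell_n(x))$ ranges over all real vectors with sum $k$. Take the inequalities

$$\ell_i(x)\le a,\qquad 0\le i\le n,\quad a=0,\dots,k-1.$$

A point violates at least $\min\{k,\max\{0,\ell_i(x)\}\}$ inequalities of the $i$th group, and hence at least $k$ in all. The origin violates exactly $k$. Thus $\tau=k$.

A subsystem is infeasible exactly when it meets every group and its smallest right sides in the $n+1$ groups have sum less than $k$. The IISs are therefore the sets $I_a=\{\ell_i\le a_i:0\le i\le n\}$, where $a$ is a nonnegative integer vector with sum at most $k-1$.

Suppose that $\Delta=1$ or $\Delta\le k/4$, and let $\mathcal L$ have value greater than $k-\Delta$. For each nonnegative integer vector $t=(t_0,\dots,t_n)$ with sum $k-2\Delta+1$, let $T_t$ consist of the inequalities $\ell_i\le a$ with $a<t_i$. At least $\Delta$ members of $\mathcal L$ are disjoint from $T_t$. Otherwise, adding one inequality from each of them would give a cover of size at most $k-\Delta$.

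Now $I_a$ is disjoint from $T_t$ exactly when $a\ge t$. For fixed $a$, the differences $a-t$ are then nonnegative integer vectors with a common sum of at most $2\Delta-2$, so there are at most $\binom{2\Delta-2+n}{n}$ of them. Counting the disjoint pairs gives

$$|\mathcal L|\ge\Delta\binom{k-2\Delta+1+n}{n}\Big/\binom{2\Delta-2+n}{n}=\Delta\prod_{i=1}^n\frac{k-2\Delta+1+i}{2\Delta-2+i}.$$

For $\Delta=1$ this is $\binom{n+k-1}{n}$. For $\Delta\le k/4$, each numerator is at least $k/2$ and each denominator is at most $n\Delta$. This proves (a).

(b) Call $T\subseteq S$ *bad* if it fails (1), that is, if

$$\tau(S\setminus T)\ge\Delta\quad\text{and}\quad|T|\le k+\tau(S\setminus T).$$

A bad set has at most $2k$ members. We need a list containing, for each bad $T$, an IIS disjoint from $T$.

*Reducing the number of inequalities.* Choose an inclusion-minimal list $\mathcal B$ such that every cover of $\mathcal B$ with at most $3k$ members covers all IISs. By minimality, for each $I\in\mathcal B$ there is a set of size at most $3k$ that meets every member of $\mathcal B$ except $I$. Lemma 1 gives $|\mathcal B|\le\binom{3k+n+1}{n+1}$. Let $S_0$ be the union of the members of $\mathcal B$.

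If $|T|\le2k$, then $\tau(S_0\setminus T)=\tau(S\setminus T)$. Indeed, $T$ together with a smallest set whose removal makes $S_0\setminus T$ feasible has at most $3k$ members and covers $\mathcal B$, so it covers all IISs of $S$. In particular, $\tau(S_0)=k$, and $T\cap S_0$ is bad for $S_0$ whenever $T$ is bad for $S$. We may thus replace $S$ by $S_0$ and assume that $m=|S|$ satisfies

$$\log(m+1)=O(\log2k).\tag{4}$$

*Counting the bad sets.* There are at most $(m+1)^n$ different sets $V(x)$. To see this, choose one point for each set and increase all right sides slightly. The chosen points then lie in different open cells of an arrangement of at most $m$ hyperplanes, and there are at most $\sum_{i\le n}\binom mi\le(m+1)^n$ such cells.

For $s=\Delta,2\Delta,4\Delta,\dots$ with $s\le k$, let

$$\mathcal T_s=\{T\subseteq S:\ s\le\tau(S\setminus T)<2s,\ \ |T|\le k+2s\}.$$

Every bad set belongs to one of these classes. For $T\in\mathcal T_s$ there is a point $x$ with $|V(x)\setminus T|<2s$. Since $|V(x)|\ge k$, we also have $|T\setminus V(x)|<4s$. Therefore

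$$|\mathcal T_s|\le(m+1)^{n+6s}.\tag{5}$$

*Weights for one class.* Fix $s$, and put

$$q=\min\{1,\,4(n+1)/s\},\qquad\kappa=\lceil24qk\rceil=O(k/s).$$

Let $\Lambda\ge4$ be the least integer with

$$(m+1)^{2n}e^{4(n+1)}(2/3)^\Lambda\le1/8.$$

By (4), $\Lambda=O(\log2k)$. Form $R\subseteq S$ by keeping each inequality independently with probability $q$. We show that for each $T\in\mathcal T_s$, the set $T\cap R$ satisfies (A), (B) and (C) in $R$ with probability at least $1/2$.

Since $|T|\le3k$, Markov's inequality shows that (A) fails with probability at most $1/8$. By Lemma 2, applied to $S\setminus T$, condition (B) fails with probability at most $1/4$.

For (C), fix $z$ and $z'$. With $V$ referring to $S$, put

$$X=V(z)\setminus V(z'),\qquad Y=(V(z)\cup V(z'))\setminus T.$$

By (3), $|Y|\ge|X|-2s$, and so $|X\setminus Y|\le|Y\setminus X|+2s$. Independence and the inequality $(1+q/2)(1-5q/9)\le1$ give

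$$\begin{aligned}
\mathbb E\left[(3/2)^{|R\cap X|-2|R\cap Y|}\right]
&=(1+q/2)^{|X\setminus Y|}\,(1-q/3)^{|X\cap Y|}\,(1-5q/9)^{|Y\setminus X|}\\
&\le(1+q/2)^{2s}\le e^{4(n+1)}.
\end{aligned}$$

Thus $|R\cap X|>2|R\cap Y|+\Lambda$ has probability at most $e^{4(n+1)}(2/3)^\Lambda$. There are at most $(m+1)^{2n}$ pairs $(V(z),V(z'))$, so (C) fails with probability at most $1/8$.

For each outcome $R$, let $w_R$ be the weights given by Lemma 3. An IIS of $R$ is an IIS of $S$, so $w=2\,\mathbb E[w_R]$ is a weighting of the IISs of $S$. Its total is

$$W=O\big((k/s)^n\log2k\big),$$

and for every $T\in\mathcal T_s$ the IISs disjoint from $T$ have weight at least 1.

*Choosing the list.* We pass from weights to a list by the usual rounding of a fractional cover (compare Lovász [7]). We may suppose that $\mathcal T_s$ is nonempty, so that $W\ge1$. Draw

$$N_s=\lceil W(n+6s+1)\ln(m+1)\rceil=O\big(k^ns^{1-n}\log^22k\big)$$

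IISs independently from the distribution $w/W$. A given $T\in\mathcal T_s$ meets all of them with probability at most $e^{-N_s/W}\le(m+1)^{-n-6s-1}$. By (5), there is an outcome that no member of $\mathcal T_s$ covers.

Let $\mathcal L$ be the union of one such outcome for each $s$. No bad set covers $\mathcal L$, which proves (1). Since $n\ge2$, the bounds on $N_s$ form a convergent geometric series, and $|\mathcal L|=O(k^n\Delta^{1-n}\log^22k)$.

Finally, let $T$ be a smallest cover of $\mathcal L$. Then $|T|\le k$, and (1) gives

$$k\le|T|+\tau(S\setminus T)<|T|+\Delta.$$

Hence $\mathcal L$ has value greater than $k-\Delta$. If $\Delta=1$, then $|T|=k$ and $S\setminus T$ is feasible, so $T$ is an optimal cover of the complete list. Conversely, every optimal cover of the complete list is a cover of $\mathcal L$ of size $k$. ∎
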